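# On the Optimal Rate of Convergence of Bayes Error Estimates on a Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes error restricted to a partition with $m$ cells is to be estimated from $n$ labelled observations. If the two largest class probabilities differ by at least $c\in[0,1/2]$ in every cell, then the minimax error is shown to be of order
$$\frac1{\sqrt n}+\min\left\{1,\ \sqrt{\frac m{n\log m}},\ \frac m{cn\log m}\right\}.$$
This holds for all $n$, $m$ and $c$, with constants that do not depend on the number of classes, and one estimate attains it for every $c$. For fixed $c>0$, a uniformly asymptotically normal estimate exists if and only if $m=o(\sqrt n\log n)$. For an arbitrary bounded loss and $n\le m\log m$, the minimax error of estimating the Bayes risk is also determined up to absolute constants. It follows that in every nontrivial decision problem the Bayes risk can be estimated consistently exactly when $m=o(n\log n)$, although attaining it requires $m=o(n)$.

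## 1 Introduction

Let $(X,Y)$ be a random pair, where the feature vector $X$ takes values in $\mathcal R^d$ and the label $Y$ in $\{1,\dots,M\}$, $M\ge2$. Fix a partition $\{A_1,\dots,A_m\}$ of $\mathcal R^d$ into $m\ge2$ nonempty Borel cells. Let $j(x)$ be the index of the cell containing $x$, and put
$$\mu_j=\mathbf P\{X\in A_j\},\qquad p_j(y)=\mathbf P\{Y=y\mid X\in A_j\}.$$
Cells with $\mu_j=0$ are ignored. Each $p_j$ lies in the simplex $\Sigma$ of probability vectors, and $y_j^*$ denotes a most likely label under $p_j$. The smallest error probability of a classifier that is constant on the cells is the Bayes error restricted to the partition,
$$R^*=\sum_{j=1}^m\mu_j\bigl(1-\max_yp_j(y)\bigr).$$
More generally, if a decision $u$ incurs the loss $\ell(u,y)\in[0,1]$, then the restricted Bayes risk is
$$R(\phi)=\sum_{j=1}^m\mu_j\phi(p_j),\qquad\text{where }\ \phi(p)=\inf_u\sum_yp(y)\ell(u,y).$$
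An estimate $\hat R_n$ is a possibly randomized function of a sample $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ of independent copies of $(X,Y)$. The minimax error is
$$\rho(\phi)=\inf_{\hat R_n}\ \sup\ \mathbf E|\hat R_n-R(\phi)|,$$
where the supremum runs over all distributions of $(X,Y)$. Since $X$ may take a single value in each cell, $\rho(\phi)$ depends on the partition only through $m$. It is nondecreasing in $m$ and nonincreasing in $n$.

The unrestricted Bayes error cannot be estimated at any universal rate (Antos, Devroye and Györfi (1999)). For $R^*$ and two classes, the resubstitution estimate has bias at most $\sqrt{2m/n}$ (Sec. 23.2 in Devroye, Györfi and Lugosi (1996)). Its asymptotic normality was studied by Györfi and Horváth (1998). Pintér (2002) worked with the two-class form of the condition
$$p_j(y_j^*)-p_j(y)\ge c\qquad\text{for all }j\text{ and all }y\ne y_j^*.\tag{1}$$
She showed that the expected error of the partitioning rule then exceeds $R^*$ by $O(m/(cn))$. She obtained normal limits for the resubstitution and deleted estimates when $m=o(\sqrt n)$, and suggested that this restriction might be relaxed. We allow $c=0$, in which case (1) is no restriction.

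Resubstitution is known to be suboptimal. Valiant and Valiant (2011) showed that order $m/\log m$ observations suffice to estimate the $L_1$ distance between two distributions on $m$ points. Jiao, Han and Weissman (2018) found the minimax error $\sqrt{m/(n\log n)}$ for this problem when $n$ is at least of order $m/\log m$ and $\log n=O(\log m)$. This corresponds to $M=2$ and $c=0$. Jiao, Han, Fischer-Hwang and Weissman (2019) argued that the Bayes risk is easier to estimate than to attain. Their evidence consisted of three case studies: binary classification, compression, and prediction under logarithmic loss.

In Section 2 we prove this principle for every bounded loss. Theorem 1 gives $\rho(\phi)$ for $n\le m\log m$ in terms of the polynomial approximation errors of $\phi$. In Section 3 we treat the Bayes error for all $n$, $m$, $M$ and $c\le1/2$ (Theorem 2), and find the exact range of asymptotic normality (Theorem 3). The main difficulty there is the number of classes. Removing bias costs a variance factor for each class treated, and if all classes are treated alike, these factors use up the logarithmic gain. We avoid this by eliminating classes in stages. The resulting constants are large, and we have not tried to make them practical.

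Several of the tools have a history.

- The pairing of polynomial approximation with moment matching comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). Polyanskiy and Wu (2019) give an abstract form of this duality. Zeng, Balakrishnan, Han and Kennedy (2024) proved a lower bound of order $m/(n\log n)$ for a particular smooth cellwise functional.
- Signed weights that imitate a larger sample go back to Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016).
- Lemma 3 uses the smallness of incomplete polynomials near zero (Lorentz (1977)).
- Lemma 4 combines deconvolution kernels (Stefanski and Carroll (1990)) with median elimination (Even-Dar, Mannor and Mansour (2006)).

Throughout, $C$ is a positive absolute constant that may change from line to line, and $\asymp$ means equality up to such constants. In particular, no constant depends on $M$ or $\phi$. We write $\delta_y$ for the $y$-th unit vector, $\langle w,p\rangle=\sum_yw(y)p(y)$, and
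$$\alpha=\frac m{n\log m}.$$
Chernoff bounds for binomial and Poisson variables are used without comment. The other classical results we need are stated in the Appendix.

## 2 Rate of Convergence for an Arbitrary Loss

In this section $\phi$ may be any continuous function on $\Sigma$. Let $\phi_r$ be a best uniform approximation of $\phi$ on $\Sigma$ by a polynomial of total degree at most $r$, and put $\varepsilon_r=\|\phi-\phi_r\|_\infty$.

**Theorem 1** *If $1\le n\le m\log m$, then*
$$\rho(\phi)\asymp\frac{\varepsilon_0}{\sqrt n}+\psi,\qquad\text{where }\ \psi=\max_{r\ge1}\ \varepsilon_r\min\{1,\alpha r^2\}.$$

We make some reductions here and complete the proof in the next two subsections.

Give two cells the label distributions at which $\phi$ is largest and smallest, and give them the masses $\frac12\pm\frac1{8\sqrt n}$ in either order. The two values of $R(\phi)$ differ by $\varepsilon_0/(2\sqrt n)$. By Pinsker's inequality, the two laws of $D_n$ are within $1/2$ in total variation. Hence
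$$\rho(\phi)\ge\varepsilon_0/(C\sqrt n).\tag{2}$$

After adding a constant we have $\|\phi\|_\infty=\varepsilon_0$ and $\|\phi_1\|_\infty\le2\varepsilon_0$. Since $R(\phi_1)=\mathbf E\phi_1(\delta_Y)$ can be estimated by a sample mean,
$$|\rho(\phi)-\rho(\phi-\phi_1)|\le2\varepsilon_0/\sqrt n.$$
In view of (2), it suffices to prove $\rho(\phi-\phi_1)\asymp\psi$. Subtracting $\phi_1$ does not change $\psi$, so we assume $\|\phi\|_\infty=\varepsilon_0=\varepsilon_1>0$ and prove $\rho(\phi)\asymp\psi$.

The estimate $0$ shows that $\rho(\phi)\le\varepsilon_1$. For bounded $m$ the sample size is bounded too, and the claim follows from (2). If $n<m/\log m$, then $\psi=\varepsilon_1$, and the lower bound follows from the one for $n=\lceil m/\log m\rceil$. Thus we may assume that $m$ is large and $m/\log m\le n\le m\log m$. In this range
$$\psi\ge\varepsilon_1/\log^2m.\tag{3}$$

### 2.1 Upper Bound

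The following lemma imitates a sample of size about $\sqrt{t\lambda}$ in a cell that expects only $\lambda\le t$ points. For an integer $t\ge1$ put
$$b_k=\sqrt{(k+1)\min\{k+1,t\}}.$$

**Lemma 1** *There are numbers $\gamma_l(k)$, $0\le l\le k$, depending only on $t$, with $\sum_l\gamma_l(k)=1$ and the following property. Let $N$ and $N'$ be Poisson with mean $\lambda>0$, and let $U_1,U_2,\dots$ be i.i.d. labels, all independent. Let $h_k$ be a possibly randomized statistic of $U_1,\dots,U_k$ with values in a finite-dimensional normed space, such that $\|h_k\|\le a9^k$. Define*
$$H=\begin{cases}h_N,&\text{if }N'>t,\\ \sum_{l=0}^N\gamma_l(N)h_l,&\text{if }N'\le t.\end{cases}$$

*(i) We have $\mathbf EH=\sum_k\pi_k\mathbf Eh_k$, where $(\pi_k)$ is a probability distribution with $\sum_k\pi_kb_k^{-2}\le7/(t\lambda)$.*

*(ii) We have $\mathbf E\|H\|^2\le\mathbf E\|h_N\|^2+a^2e^{Ct-\lambda/4}$.*

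PROOF

The Bessel functions satisfy $e^{ix\sin\theta}=\sum_{r\in\mathbb Z}J_r(x)e^{ir\theta}$ and $J_{-r}^2=J_r^2$. Parseval's identity for this series and for its derivative in $\theta$ gives
$$\sum_{r\ge1}J_r(x)^2\le\frac12,\qquad\sum_{r\ge1}r^2J_r(x)^2=\frac{x^2}4.$$
Therefore
$$\chi_l(\lambda)=\frac{4(l+1)^2}{t\lambda}J_{l+1}\bigl(\sqrt{t\lambda}\bigr)^2,\qquad l=0,1,\dots,$$
is a probability distribution, and
$$\sum_l\frac{\chi_l(\lambda)}{(l+1)^2}\le\frac2{t\lambda}.\tag{4}$$
By the power series of $J_{l+1}$,
$$\chi_l(\lambda)=\Bigl(\frac{t\lambda}4\Bigr)^l\Biggl(\sum_{i\ge0}\frac{(l+1)(-t\lambda/4)^i}{i!\,(i+l+1)!}\Biggr)^2=:\sum_{s\ge l}c_{l,s}\lambda^s.$$
Set $\gamma_l(k)=\sum_{s\ge l}c_{l,s}\,k(k-1)\cdots(k-s+1)$. This vanishes for $l>k$, and $\mathbf E\gamma_l(N)=\chi_l(\lambda)$. We have $(l+1)/(i+l+1)!\le1/(i!\,l!)$ and $\sum_iv^i/i!^2\le e^{2\sqrt v}$. With $v=tk/4$ it follows that
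$$\sum_l9^l|\gamma_l(k)|\le\sum_{l,s}9^l|c_{l,s}|k^s\le\sum_l\frac{(9v)^l}{l!^2}\,e^{4\sqrt v}\le e^{5\sqrt{tk}}.\tag{5}$$
This justifies all interchanges of sums and expectations. Comparing coefficients in $\sum_l\chi_l\equiv1$ gives $\sum_l\gamma_l(k)=1$.

(i): The formula holds with
$$\pi_k=\mathbf P\{N'>t\}\mathbf P\{N=k\}+\mathbf P\{N'\le t\}\chi_k(\lambda).$$
Note that
$$\mathbf E(N+1)^{-1}\le1/\lambda,\qquad\mathbf E(N+1)^{-2}\le2/\lambda^2.\tag{6}$$
For the first part of $\pi_k$, use $b_k^{-2}\le(k+1)^{-2}+(t(k+1))^{-1}$ and $\mathbf P\{N'>t\}\le\min\{1,\lambda/t\}$. Its contribution is at most $3/(t\lambda)$. For the second part, use $b_k^{-2}\le(k+1)^{-2}+t^{-2}$, inequality (4), and $\mathbf P\{N'\le t\}\le(t+1)/\lambda$. Its contribution is at most $4/(t\lambda)$.

(ii): On $\{N'\le t\}$, (5) gives $\|H\|^2\le a^2e^{250t+N/10}$. The claim follows from $\mathbf P\{N'\le t\}\le2^te^{-\lambda/2}$ and $\mathbf Ee^{N/10}\le e^{\lambda/4}$. □

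Because the weights sum to one, $H$ commutes with affine maps of the $h_k$.

Both of our estimates use the following scheme. Split $D_n$ into two parts of size at least $n/3$; the case $n=1$ is trivial. From one part take two consecutive batches whose sizes are independent Poisson variables with mean $n/12$. Their counts in $A_j$ play the roles of $N'$ and $N$, with mean
$$\lambda_j=n\mu_j/12.$$
Form $H_j$ as in Lemma 1 from the labels of the second batch in $A_j$. The $H_j$ are independent. Do the same with the other part, and let $H^i$ be the statistic of cell $j(X_i)$ computed from the part that does not contain $(X_i,Y_i)$.

The batches exceed the available data with probability at most $2e^{-n/18}$, and in that case we output $0$. Otherwise we truncate the estimate to an interval known to contain the target. So we may analyze the untruncated estimate as if the supply of data for the batches were unlimited. The cost is at most $2e^{-n/18}$ times the length of that interval.

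Suppose that $f_j$ is a function on the labels determined by $H_j$. Put $F_j=\langle f_j,p_j\rangle$, and define $f^i$ like $H^i$. Treating the two parts separately and conditioning on the batches, we get
$$\mathbf E\Bigl|\frac1n\sum_{i=1}^nf^i(Y_i)\Bigr|\le\sum_j\mu_j|\mathbf EF_j|+\Bigl(\sum_j\mu_j^2\operatorname{Var}F_j\Bigr)^{1/2}+\Bigl(\frac3n\sum_j\mu_j\mathbf E\|f_j\|_\infty^2\Bigr)^{1/2}.\tag{7}$$
We take $t=\max\{1,\lfloor(\log m)/C_1\rfloor\}$. The absolute constant $C_1$ is chosen so large that each of the finitely many factors $e^{Ct}$ below is at most $Cm^{1/4}$. Then $t\asymp\log m$.

PROOF OF THE UPPER BOUND IN THEOREM 1

For $r\ge1$ let $Q$ be the homogeneous polynomial of degree $r$ that agrees with $\phi_r$ on $\Sigma$. By the polarization formula,
$$u_r(y_1,\dots,y_r)=\frac1{r!}\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}Q\Bigl(\sum_{i\in I}\delta_{y_i}\Bigr)$$
has expectation $\phi_r(p)$ when its arguments are i.i.d. from $p$. Since $\|\phi_r\|_\infty\le2\varepsilon_1$,
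$$|u_r|\le2\varepsilon_1(2r)^r/r!\le2\varepsilon_19^r.$$
Let $h_0=0$. For $k\ge1$ let $h_k$ be the $U$-statistic of $k$ labels with kernel $u_r$, where $r=\min\{k,t\}$. The estimate is $n^{-1}\sum_iH^i$, truncated to $[-\varepsilon_1,\varepsilon_1]$. The average $n^{-1}\sum_i\phi(p_{j(X_i)})$ is within $\varepsilon_1/\sqrt n$ of $R(\phi)$ in mean, so we apply (7) with the constant functions $f_j=H_j-\phi(p_j)$.

By the definition of $\psi$, and because $\varepsilon_0=\varepsilon_1$,
$$\varepsilon_r\le\psi\Bigl(1+\frac4{\alpha(r+1)^2}\Bigr),\qquad r\ge0.$$
For $k<t$ we have $b_k=k+1$, while $\alpha t^2\ge1/C$ because $n\le m\log m$. So for every $k$ the bias of $h_k$ is at most $C\psi(1+1/(\alpha b_k^2))$. Lemma 1(i) gives
$$\sum_j\mu_j|\mathbf EF_j|\le C\psi\sum_j\mu_j\Bigl(1+\frac1{\alpha tn\mu_j}\Bigr)\le C\psi.$$

Next, $\mathbf E(h_k-\phi_t(p))^2\le\varepsilon_1^2e^{Ct}/(k+1)$. This follows from Lemma A.4 for $k\ge t$, and from boundedness for $k<t$. By Lemma 1(ii) and (6),
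$$\mathbf E(H_j-\phi_t(p_j))^2\le\varepsilon_1^2e^{Ct}\min\{1,1/\lambda_j\}.$$
Thus all remaining error terms are at most $C\varepsilon_1m^{1/4}/\sqrt n$. This is at most $C\psi$ by (3), since $n\ge m/\log m$. □

### 2.2 Lower Bound

In the next two lemmas $m$ is large and $n\ge m/\log m$; no upper bound on $n$ is needed. A *cell prior* is a law of a pair $(\lambda,p)\in[0,\infty)\times\Sigma$. It generates a *label sequence*, which consists of a Poisson$(\lambda)$ number of independent draws from $p$.

**Lemma 2** *Suppose that two cell priors $\Pi_0,\Pi_1$ satisfy the following conditions.*

*(a) The variable $\lambda$ has the same law under both, and $\mathbf E\lambda\le n/m$.*

*(b) The laws of their label sequences are within $m^{-2}$ in total variation.*

*(c) $\Delta=\mathbf E_1\{\lambda\phi(p)\}-\mathbf E_0\{\lambda\phi(p)\}>0$, and under both priors $\operatorname{Var}(\lambda\phi(p))$ and $\|\phi\|_\infty^2\operatorname{Var}\lambda$ are at most $\sqrt m\,\Delta^2$.*

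*Then there are two random distributions of $(X,Y)$ and a number $\tau$ such that, with $\eta=Cm^{-1/4}$,*
$$\mathbf P_0\Bigl\{R(\phi)\le\tau-\frac{m\Delta}{24n}\Bigr\}\ge1-\eta,\qquad\mathbf P_1\Bigl\{R(\phi)\ge\tau+\frac{m\Delta}{24n}\Bigr\}\ge1-\eta,$$
*and the two laws of $D_n$ are within $\eta$ in total variation. Consequently, every estimate has mean absolute error at least $m\Delta/(Cn)$ at one of the distributions that can be drawn.*

PROOF

Draw $(\lambda_j,p_j)$, $j<m$, independently from $\Pi_i$. Put $\lambda_m=2n$, and let $p_m$ be any fixed vector. Give a fixed point of $A_j$ the mass $\lambda_j/T$, where $T=\sum_j\lambda_j$. Then $R(\phi)=S/T$ with $S=\sum_j\lambda_j\phi(p_j)$.

The mean $\bar T=\mathbf ET\in[2n,3n]$ does not depend on $i$. By (c),
$$R(\phi)-\frac{\mathbf E_iS}{\bar T}=\frac{(S-\mathbf E_iS)-R(\phi)(T-\bar T)}{\bar T}$$
has mean absolute value at most $2m^{3/4}\Delta/\bar T$. The two centres $\mathbf E_iS/\bar T$ differ by $(m-1)\Delta/\bar T\ge m\Delta/(6n)$. Let $\tau$ be their midpoint and apply Markov's inequality.

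Randomly interleaving the label sequences of the $m$ cells gives a sample of Poisson$(T)$ size. By (b), its two laws are within $1/m$. It has at least $n$ points, except with probability at most $e^{-n/4}$. This proves the statement on $D_n$.

Finally, $\mathbf P_0\{\hat R_n>\tau\}+\mathbf P_1\{\hat R_n\le\tau\}\ge1-\eta$. So under one of the two laws the error is at least $m\Delta/(24n)$ with probability at least $(1-3\eta)/2$. □

Put $q=\lceil3\log m\rceil$, so that $2^{-q}\le m^{-2}$.

**Lemma 3** *Let $1\le r\le q$. Suppose that the probability measures $\nu_0,\nu_1$ on $\Sigma$ agree on polynomials of degree at most $r$, and*
$$\varepsilon=\int\phi\,d(\nu_1-\nu_0)\ge\|\phi\|_\infty/\log^3m>0.$$
*Then there are cell priors satisfying (a)–(c), with $\lambda\le q$ and with $p$ in the support of $\nu_0+\nu_1$, such that*
$$m\Delta/n\ge\varepsilon\min\{1,\alpha r^2\}/C.$$

PROOF

Put $\Lambda=q/12$ and $\lambda_0=\Lambda\sin^2(r/(6q))\asymp r^2/\log m$. Let $Q$ be in the span of $\lambda^r,\dots,\lambda^q$, and let $B=\max_{[0,\Lambda]}|Q|$. The trigonometric polynomial $Q(\Lambda\sin^2x)$ has degree at most $2q$ and a zero of order at least $2r$ at $0$. By Taylor's formula and Lemma A.2,
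$$|Q(\Lambda\sin^2x)|\le B\frac{(2qx)^{2r}}{(2r)!}\le B\Bigl(\frac{eqx}r\Bigr)^{2r}.$$
Thus $|Q|\le B/4$ on $[0,\lambda_0]$, and the maximum $B$ is attained on $[\lambda_0,\Lambda]$. If $|1-Q|\le1/2$ held on that interval, we would get $B\le3/2$ and $Q(\lambda_0)\le3/8$, a contradiction.

By Lemma A.1, there is therefore a signed measure $\zeta$ on $[\lambda_0,\Lambda]$ of total variation one that annihilates $\lambda^r,\dots,\lambda^q$ and has $\int d\zeta\ge1/2$. Define
$$\bar\lambda=\min\{\lambda_0,n/m\},\qquad d\zeta'=(\bar\lambda/\lambda)\,d\zeta.$$
Then $\zeta'$ has total variation at most one, and it annihilates $\lambda^s$ for $r<s\le q$.

Under $\Pi_i$, draw $\lambda$ from $|\zeta'|$, with the missing mass placed at $0$. Draw $p$ from $\nu_i$ where $\zeta'$ is positive, from $\nu_{1-i}$ where it is negative, and from $\nu_0$ if $\lambda=0$. Then $\mathbf E\lambda=\bar\lambda$, so (a) holds. Also
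$$\Pi_1-\Pi_0=\zeta'\otimes(\nu_1-\nu_0).$$
Hence $\Delta\ge\varepsilon\bar\lambda/2$, which gives the stated bound on $m\Delta/n$. Since $\bar\lambda\ge1/(C\log m)$, the quantities in (c) are at most
$$\|\phi\|_\infty^2\Lambda\bar\lambda\le C\Delta^2\log^8m\le\sqrt m\,\Delta^2.$$

It remains to check (b). Each label sequence of length at most $r$ has the same probability under both priors. Expanding $e^{-\lambda}$, we see that the total variation distance is at most
$$\sum_{k>r}\Bigl|\int\frac{e^{-\lambda}\lambda^k}{k!}\,d\zeta'\Bigr|\le\sum_{s>q}\sum_{k\le s}\frac{\Lambda^s}{k!\,(s-k)!}=\sum_{s>q}\frac{(q/6)^s}{s!}\le2^{-q}.\qquad\square$$

PROOF OF THE LOWER BOUND IN THEOREM 1

The sequence $\varepsilon_r$ is nonincreasing, so the maximum defining $\psi$ is attained at some $r\le\lceil\alpha^{-1/2}\rceil\le q$. Lemma A.1 provides $\nu_0,\nu_1$ with $\varepsilon=2\varepsilon_r\ge2\psi$. By (3), Lemma 3 applies, and Lemma 2 gives $\rho(\phi)\ge\psi/C$. □

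**Corollary 1** *Let $\phi$ come from a loss with values in $[0,1]$.*

*(i) Suppose that some decision rule based on $k$ labels drawn from $p$ has expected loss at most $\phi(p)+\epsilon$ for every $p$. Then, for $n\le m\log m$,*
$$\rho(\phi)\le C\Bigl(\frac1{\sqrt n}+\epsilon+\frac{k^2m}{n\log m}\Bigr).$$

*(ii) If $\phi$ is fixed and not affine, and $m=m_n$, then $\rho(\phi)\to0$ if and only if $m_n=o(n\log n)$.*

PROOF

(i): The expected loss of the rule is a polynomial in $p$ of degree at most $k+1$, so $\varepsilon_r\le\epsilon$ for $r>k$.

(ii): If $m_n=o(n\log n)$, apply Theorem 1 with $\max\{m_n,n\}$ cells. Then $\alpha\to0$, and $\psi\to0$ because $\varepsilon_r\to0$. Otherwise $m_n\ge\lceil\epsilon n\log n\rceil$ along a subsequence, for some $\epsilon>0$. With that many cells $\alpha\to\epsilon$, and $\psi\ge\varepsilon_1\min\{1,\alpha\}$ stays away from zero. □

**Remark.** A rule whose risk approaches $R(\phi)$ uniformly requires $m=o(n)$. Indeed, a concave nonaffine $\phi$ has points $p,p'$ with $\phi((p+p')/2)>(\phi(p)+\phi(p'))/2$. Assign $p$ or $p'$ at random to each of $m$ cells of equal mass. Every cell without sample points then has a fixed positive expected excess loss. Thus estimating is easier than learning in every such decision problem.

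## 3 Estimation of the Bayes Error

We now take $\phi(p)=1-\max_yp(y)$, remove the restriction on $n$, and impose (1). With the convention $\alpha/0=\infty$, put
$$\psi_c=\min\{1,\sqrt\alpha,\alpha/c\},\qquad\tilde L_n=\frac1n\sum_{i=1}^nI_{\{Y_i\ne y^*_{j(X_i)}\}}.$$
Here $\tilde L_n$ is the empirical error of the unknown best classifier, so $n\tilde L_n$ is binomial with parameters $n$ and $R^*$.

**Theorem 2** *Let $n\ge1$, $m\ge2$ and $M\ge2$.*

*(i) There is an estimate $\hat R_n$, not depending on $c$, such that for every $c\in[0,1]$ and every distribution satisfying (1),*
$$\mathbf E|\hat R_n-\tilde L_n|\le C\psi_c.$$

*(ii) For $0\le c\le1/2$, the minimax mean absolute error of estimating $R^*$ over the distributions satisfying (1) is $\asymp1/\sqrt n+\psi_c$.*

### 3.1 A Signed Vote

The estimate is the cross-validated error of a randomized classifier whose probabilities are allowed to be negative. With $k\ge t$ labels in a cell, its expected excess error is of order at most $1/\sqrt{kt}$, compared with $1/\sqrt k$ for the majority vote.

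**Lemma 4** *For integers $k\ge0$ and $t\ge1$ there is a randomized statistic $w_k\in\mathcal R^M$ of $k$ labels, with $\sum_yw_k(y)=1$ and $\|w_k\|_1\le3e^{\min\{k,t\}}$, that has the following properties. Let the labels be i.i.d. from $p$, let $y^*$ be a most likely label, and put $g(y)=p(y^*)-p(y)$. Suppose that $g(y)\ge c\ge0$ for $y\ne y^*$.*

*(i) $|\mathbf E\langle w_k,g\rangle|\le C\min\{1/b_k,\ 1/(cb_k^2)\}$.*

*(ii) $G_k=\max\{g(y):w_k(y)\ne0\}$ satisfies $\mathbf EG_k^4\le Ct^2/(k+1)^2$.*

PROOF

Take $w_0=\delta_1$. For $k\ge1$ put $s=\min\{k,t\}$ and $b=\sqrt{ks}\asymp b_k$.

Let $\hat p$ be the empirical distribution of the first $\lceil k/2\rceil$ labels. Let $\tilde y$ maximize $\hat p$, and put $\omega=\|\hat p-p\|_\infty$. Summing binomial fourth moments over the labels gives
$$\mathbf E\omega^4\le C/k^2.\tag{8}$$
Until Step 4 we suppose that an unlimited supply of further labels is available.

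*Step 1: scores.* Let $Z$ have the density $K(z)$ proportional to $(\sin(z/6)/z)^6$. It is symmetric, $\mathbf EZ^4<\infty$, and its characteristic function vanishes outside $[-1,1]$. For $\kappa,\sigma>0$, let $K_\sigma$ be the density of $\sigma Z$, and put
$$W=\sum_{i\ge0}\frac{(-1)^i}{i!\,(4\kappa)^i}K_\sigma^{(2i)}.$$
By Lemma A.2,
$$\|W\|_1\le\exp\Bigl(\frac1{4\kappa\sigma^2}\Bigr).\tag{9}$$
Fourier transforms show that the convolution of $W$ with the $N(0,1/(2\kappa))$ density is $K_\sigma$.

Take a fresh batch of labels of Poisson$(\kappa)$ size. The counts $N_y$ are independent Poisson variables with means $\kappa p(y)$. For a label $y$, generate a chi-square variable with $2N_y+1$ degrees of freedom, divide it by $2\kappa$, and attach a random sign to its square root. By Lemma A.5, the result $\xi$ is distributed as $\pm\sqrt{p(y)}$ plus independent $N(0,1/(2\kappa))$ noise.

Draw $V$ independently from the density $|W|/\|W\|_1$. We call $z=|\xi+V|$ a $(\kappa,\sigma)$-*score* of $y$, and $\|W\|_1\operatorname{sign}W(V)$ its *weight*. For bounded $f$,
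$$\mathbf E\{\|W\|_1\operatorname{sign}W(V)\,f(z)\}=\mathbf Ef\bigl(|\sqrt{p(y)}+\sigma Z|\bigr).$$
Different labels can be scored independently from the same batch.

We shall choose the labels to be scored adaptively, in finitely many rounds with fresh batches. Let $\Omega$ be the product of all weights. Let $\mathbf P^\circ$ and $\mathbf E^\circ$ refer to the *ideal experiment*, in which each score is replaced by $|\sqrt{p(y)}+\sigma Z|$ with a new independent $Z$. Integrating out the rounds from last to first gives
$$\mathbf E\{\Omega F\}=\mathbf E^\circ F\tag{10}$$
for every bounded function $F$ of $\hat p$ and the scores.

*Step 2: selection from a set.* Let $S$ be a nonempty set of labels. Put $S_0=S$, $\kappa=k/150$ and $\sigma=100\sqrt{|S|}/b$. In round $l=0,1,\dots$, as long as $|S_l|>1$, score all labels of $S_l$ with parameters
$$\kappa_l=\kappa2^{-l/4},\qquad\sigma_l=\sigma2^{-l/4}.$$
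Let $S_{l+1}$ consist of the $\lceil|S_l|/2\rceil$ labels with the highest scores. Denote the last remaining label by $y(S)$.

Whenever round $l$ takes place, $|S_l|\le2|S|2^{-l}$. Since $\sum_l2^{-l/4}<7$, (9) shows that the logarithm of the absolute product of the weights is at most
$$\sum_l\frac{|S_l|}{4\kappa_l\sigma_l^2}\le\frac{7|S|}{2\kappa\sigma^2}\le\frac s{15}.\tag{11}$$

In the ideal experiment, each score is within $\sigma_l|Z_y|$ of $\sqrt{p(y)}$. Let $y'$ be a most likely label of $S_l$. If $y'$ is removed, then every $y\in S_{l+1}$ has at least as high a score as $y'$. Therefore
$$\max_{S_l}\sqrt p-\max_{S_{l+1}}\sqrt p\le\sigma_l\Bigl(|Z_{y'}|+\min_{y\in S_{l+1}}|Z_y|\Bigr).$$
Moreover,
$$\min_{y\in S_{l+1}}Z_y^4\le\frac2{|S_l|}\sum_{y\in S_l}Z_y^4.$$
So the loss in round $l$ has $L_4$ norm at most $C\sigma_l$. Summing over the rounds,
$$\mathbf E^\circ\Bigl(\max_S\sqrt p-\sqrt{p(y(S))}\Bigr)^4\le C|S|^2/b^4.\tag{12}$$

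*Step 3: choice of the set.* Put $S(u)=\{y:\hat p(y)\ge u\}\cup\{\tilde y\}$, so that $|S(u)|\le\max\{1,1/u\}$. A first selection finds the order of magnitude of $p(y^*)$, and a second one uses it:

1. Select $y_1=y(S(1/b))$.
2. Obtain a $(\kappa,100/b)$-score $z$ of $y_1$, and put $u=\max\{1/b,z^2/8\}$.
3. Select $y_2=y(S(u))$.
4. Put $\hat y=y_2$ if $\hat p(y_2)\ge\hat p(\tilde y)-\sqrt{s/k}$, and $\hat y=\tilde y$ otherwise.

By (9) and (11), $|\Omega|\le e^{s/5}$. We claim that
$$\mathbf E^\circ g(y_2)^2\le C/b^2.\tag{13}$$
Write $p_*=p(y^*)$. Since $g\le p_*$, we may assume $p_*\ge2/b$.

The event $B_1=\{\hat p(y^*)\ge p_*/2\}$ satisfies
$$p_*^2\,\mathbf P^\circ(B_1^c)\le p_*^2e^{-kp_*/16}\le C/k^2\le C/b^2.$$
On $B_1$ the set $S(1/b)$ contains $y^*$ and has at most $b$ elements. So (12) gives $\mathbf E^\circ\{(z-\sqrt{p_*})^4I_{B_1}\}\le C/b^2$. For $B_2=\{|z-\sqrt{p_*}|\le\sqrt{p_*}/2\}$, Markov's inequality yields
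$$p_*^2\,\mathbf P^\circ(B_1\cap B_2^c)\le C/b^2.$$
On $B_1\cap B_2$ we have $p_*/32\le u\le p_*/2$, so $S(u)$ contains $y^*$ and has at most $32/p_*$ elements. Now use $g(y)\le2\sqrt{p_*}(\sqrt{p_*}-\sqrt{p(y)})$ and (12). Given $\hat p$ and $z$, the second moment of $g(y_2)$ is then at most $Cp_*|S(u)|/b^2\le C/b^2$. This proves (13).

If $\hat y\ne y_2$, then
$$g(\hat y)-g(y_2)\le2\omega-\sqrt{s/k}\le\omega^2\sqrt{k/s}.$$
By (8) and (13), $\mathbf E^\circ g(\hat y)^2\le C/b^2$. The Cauchy–Schwarz inequality and $cg\le g^2$ now give
$$\mathbf E^\circ g(\hat y)\le C\min\{1/b,\ 1/(cb^2)\}.\tag{14}$$

*Step 4: the vote.* The batch sizes can be drawn in advance, and their sum is Poisson with mean at most $15\kappa=k/10$. It exceeds the $\lfloor k/2\rfloor$ available labels with probability at most $e^{-3k/10}$. On that event put $w_k=\delta_{\tilde y}$. Otherwise put
$$w_k=\delta_{\tilde y}+\Omega(\delta_{\hat y}-\delta_{\tilde y}).$$
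The coordinates sum to one, and $\|w_k\|_1\le3e^s$. By (10),
$$|\mathbf E\langle w_k,g\rangle-\mathbf E^\circ g(\hat y)|\le e^{s/5}e^{-3k/10}\le e^{-k/10}\le C/b^2.$$
Together with (14), this proves (i). Whatever the scores are, both $g(\hat y)$ and $g(\tilde y)$ are at most $\sqrt{s/k}+2\omega$. So (ii) follows from (8). □

**Remark.** The function $p\mapsto\mathbf E\langle w_k,p\rangle$ is a polynomial of degree at most $k+1$. Taking $t=k$ shows that $\max_yp(y)$ can be approximated on $\Sigma$ within $C/r$ by a polynomial of degree $r$, whatever the dimension.

### 3.2 Rate of Convergence

PROOF OF THEOREM 2

(i): Apply the scheme of Section 2.1 with $h_k=w_k$. The estimate is
$$\hat R_n=1-\frac1n\sum_{i=1}^nH^i(Y_i),$$
truncated to $[0,1]$. The cost of running out of data is at most $C/n\le C\psi_c$. Before truncation, $\hat R_n-\tilde L_n=n^{-1}\sum_if^i(Y_i)$ with $f_j=\delta_{y_j^*}-H_j$. The coordinates of $H_j$ sum to one, so
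$$F_j=\langle H_j,g_j\rangle,\qquad g_j(y)=p_j(y_j^*)-p_j(y).$$
By Lemmas 1(i) and 4(i) and the Cauchy–Schwarz inequality,
$$\sum_j\mu_j|\mathbf EF_j|\le C\sum_j\min\Bigl\{\sqrt{\frac{\mu_j}{nt}},\ \frac1{cnt}\Bigr\}\le C\min\{\sqrt\alpha,\alpha/c\}.$$

For the other terms of (7), note that $|\langle w_k,g\rangle|\le3e^tG_k$ and $cG_k\le G_k^2$. Also, $w_k=\delta_{y^*}$ unless $G_k\ge c$. Lemma 4(ii) therefore gives
$$\mathbf E\langle w_k,g\rangle^2\le e^{Ct}\min\Bigl\{\frac1{k+1},\frac1{c^2(k+1)^2}\Bigr\},$$
$$\mathbf E\|w_k-\delta_{y^*}\|_1^2\le e^{Ct}\min\Bigl\{1,\frac1{c^2(k+1)}\Bigr\}.$$
By Lemma 1(ii) and (6), the same bounds hold for $\mathbf EF_j^2$ and $\mathbf E\|f_j\|_1^2$, with $\lambda_j$ in place of $k+1$. Hence each of the last two terms of (7) is at most
$$Cm^{1/4}\min\Bigl\{\frac1{\sqrt n},\frac{\sqrt m}{cn}\Bigr\}\le C\min\{\sqrt\alpha,\alpha/c\}.$$
The truncated error is at most $1$, so (i) follows.

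(ii): The upper bound follows from (i) and $\mathbf E|\tilde L_n-R^*|\le1/\sqrt n$.

For the lower bound two classes suffice. Write $p=((1+\theta)/2,(1-\theta)/2)$. Then $\phi(p)=(1-|\theta|)/2$, and (1) means $|\theta|\ge c$. The argument for (2), with $\theta=1$ and $\theta=1/2$, gives the lower bound $1/(C\sqrt n)$. This also settles the case of bounded $m$. By monotonicity in $n$, we may thus assume that $m$ is large and $n\ge m/\log m$. Then
$$\psi_c=\alpha/\bar c,\qquad\text{where }\ \bar c=\max\{c,\sqrt\alpha\}\le1.$$
In Lemma 2 we give the last cell the value $\theta=1/2$.

We first construct priors that respect the margin. By Lemmas A.1 and A.3, for each $r\ge1$ there are two laws of a variable $v\in[0,1]$ whose first $r$ moments agree, while the means of $\sqrt v$ differ by at least $\beta/r$. With an independent random sign, put
$$\theta=\pm\sqrt{\bigl(v+\beta^2/(4r^2)\bigr)/2}.$$
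The shift preserves the agreement of moments, and it increases $\sqrt v$ by at most $\beta/(2r)$. With $c_0=\beta/3$, we obtain two laws $\nu_0^r,\nu_1^r$ of $\theta$ whose first $r$ moments agree, such that
$$c_0/r\le|\theta|\le1,\qquad\int\phi\,d(\nu_1^r-\nu_0^r)\ge c_0/(2r).\tag{15}$$

*Case 1: $\bar c\ge c_0/q$.* If $\bar c\le c_0$, use (15) with $r=\lfloor c_0/\bar c\rfloor$. If $\bar c>c_0$, use $r=1$ and the symmetric laws on $\{\pm1\}$ and $\{\pm1/2\}$. In both situations $|\theta|\ge c$, $r\le q$, $r\asymp1/\bar c$ and $\varepsilon\ge\bar c/C$. Lemmas 3 and 2 give the lower bound
$$\bar c\min\{1,\alpha/\bar c^2\}/C=\psi_c/C.$$

*Case 2: $\bar c<c_0/q$.* Put $a=\bar cq/c_0<1$. Under $\Pi_i$, let $\theta/a$ have the law $\nu_i^q$, so that $|\theta|\ge\bar c$. Let $\lambda$ be the constant
$$\lambda=\frac q{12a^2}=\frac{c_0^2}{12\bar c^2q}\le\frac1{\alpha\log m}=\frac nm.$$
Then (a) holds, and $\Delta\ge\lambda\bar c/2$ by (15). Since $\operatorname{Var}\lambda=0$ and $\operatorname{Var}(\lambda\phi(p))\le\lambda^2a^2\le Cq^2\Delta^2$, (c) holds too.

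For (b), let $\mathcal L_\theta$ be the likelihood ratio of the label sequence with respect to $\theta=0$. Under $\theta=0$ we have $\mathbf E\{\mathcal L_\theta\mathcal L_{\theta'}\}=e^{\lambda\theta\theta'}$. Therefore
$$\mathbf E\Bigl(\int\mathcal L_\theta\,d(\Pi_1-\Pi_0)\Bigr)^2=\sum_{k>q}\frac{\lambda^k}{k!}\Bigl(\int\theta^k\,d(\Pi_1-\Pi_0)\Bigr)^2\le4\sum_{k>q}\frac{(q/12)^k}{k!}\le4\cdot4^{-q}.$$
So the total variation distance is at most $2^{-q}$. Lemma 2 gives a lower bound of order $m\lambda\bar c/n\asymp\psi_c$. □

Thus the best estimate has the classical error terms $\sqrt{m/n}$ and $m/(cn)$ with $n$ replaced by $n\log m$. Up to absolute constants, any number of classes is as easy as two.

### 3.3 Asymptotic Normality

Fix $c\in(0,1/2]$. Let the partition have $m_n$ cells, and allow the distribution and the number of classes to depend on $n$. Write $R_n^*$ for the restricted Bayes error. We call an estimate *uniformly asymptotically normal* if
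$$\frac{\sqrt n\,(\hat R_n-R_n^*)}{\sqrt{R_n^*(1-R_n^*)}}\xrightarrow{\mathcal D}N(0,1)\tag{16}$$
for every sequence of distributions that satisfy (1) and $\liminf R_n^*>0$.

**Theorem 3** *A uniformly asymptotically normal estimate exists if and only if*
$$m_n=o(\sqrt n\log n).\tag{17}$$
*In that case the estimate of Theorem 2 is one.*

PROOF

Under (17) we have $m_n/\log m_n=o(\sqrt n)$, as is seen by treating $m_n\le n^{1/4}$ and $m_n>n^{1/4}$ separately. By Theorem 2(i), $\sqrt n\,\mathbf E|\hat R_n-\tilde L_n|\to0$. Condition (1) implies $R_n^*\le1-c$, so (16) follows from the central limit theorem for the binomial variable $n\tilde L_n$.

If (17) fails, then along a subsequence we can use $m=\lceil\epsilon\sqrt n\log n\rceil$ of the cells, for some $\epsilon>0$. Case 1 of the preceding proof applies for large $n$. It gives two random distributions satisfying (1), whose samples have total variation distance tending to zero. For some $\epsilon'>0$ and numbers $\tau_n$, with probability tending to one,
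$$R_n^*\le\tau_n-\epsilon'/\sqrt n\ \text{ under }\mathbf P_0,\qquad R_n^*\ge\tau_n+\epsilon'/\sqrt n\ \text{ under }\mathbf P_1.$$
The first $m-1$ cells have total mass at most $mq/(2n)\to0$, so $R_n^*\to1/4$ uniformly over the distributions drawn.

If (16) held along every sequence, it would hold uniformly over these distributions. With $\Phi$ the standard normal distribution function, we would get
$$\liminf\mathbf P_0\{\hat R_n\le\tau_n\}\ge\Phi(2\epsilon')>\Phi(-2\epsilon')\ge\limsup\mathbf P_1\{\hat R_n\le\tau_n\}.$$
This contradicts the convergence of the total variation distance to zero. □

**Remark.** For the resubstitution estimate, the condition $m_n=o(\sqrt n)$ cannot be relaxed in this uniform sense. Let $m\le n$, and let $m-1$ cells have mass $1/n$ and class probabilities $3/4$ and $1/4$. Then order $m$ cells contain a single point, with the less likely label, and resubstitution falls below $\tilde L_n$ by order $m/n$.

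The limiting variance in Pintér (2002) is stated as $L^*/2$, where $L^*$ is the Bayes error. The case of a constant posterior probability shows that it should be the binomial variance $L^*(1-L^*)$, in agreement with (16).

## A Appendix

**Lemma A.1** *(Hahn–Banach and Riesz theorems) Let $\mathcal V$ be a finite-dimensional space of continuous functions on a compact metric space, and let the continuous function $f$ have uniform distance $\varepsilon>0$ from $\mathcal V$. Then there is a signed measure $\zeta$ of total variation one that annihilates $\mathcal V$ and has $\int f\,d\zeta=\varepsilon$. If $\mathcal V$ contains the constants, then $\nu_1=2\zeta^+$ and $\nu_0=2\zeta^-$ are probability measures that agree on $\mathcal V$, and $\int f\,d(\nu_1-\nu_0)=2\varepsilon$.*

**Lemma A.2** *(Bernstein's inequality, see Ch. 11 in Boas (1954)) If $f$ is a trigonometric polynomial of degree at most $a$, then $\|f'\|_\infty\le a\|f\|_\infty$. If $f$ is continuous and integrable, and $\int e^{iux}f(x)\,dx=0$ for $|u|>a$, then $\|f'\|_1\le a\|f\|_1$.*

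**Lemma A.3** *(Bernstein (1914)) There is an absolute constant $\beta\in(0,1)$ such that, for every $r\ge1$, each polynomial of degree at most $r$ has uniform distance at least $\beta/r$ from $|x|$ on $[-1,1]$. Consequently, each such polynomial has uniform distance at least $\beta/(2r)$ from $\sqrt v$ on $[0,1]$.*

**Lemma A.4** *(Hoeffding (1948)) Let $u$ be a bounded symmetric function of $r$ arguments. Its average over all $r$-element subsets of an i.i.d. sample of size $k\ge r$ has variance at most $(r/k)\|u\|_\infty^2$.*

**Lemma A.5** *(See Ch. 29 in Johnson, Kotz and Balakrishnan (1995)) If $N$ is Poisson with mean $a$, then a chi-square variable with $2N+1$ degrees of freedom is distributed as the square of an $N(\sqrt{2a},1)$ variable.*
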